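\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\SW}{SW}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\QEA}{\textnormal{\textsc{TsallisQEA}}_q}
\allowdisplaybreaks

\title{Trace Estimation of Quantum State Powers:\\ Optimal Trade-offs for Joint Measurements, and $\PSPACE$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

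\begin{document}
\maketitle

\begin{abstract}
For $q>1$, the quantity $\tr(\rho^q)$ can be estimated from a number of samples that does not depend on the dimension of $\rho$. The estimators of Chen, Liu, and Wang, together with a lower bound of Wang (2026), determine this number up to logarithmic factors when arbitrarily many samples can be measured jointly. We solve the problem up to constant factors for \emph{every} limit on the size of a joint measurement. Fix a non-integer $q>1$, and suppose that $n$ samples are measured adaptively, at most $t$ at a time. Then the best dimension-independent additive error is $\Theta(n^{-1/2}+D^{1-q})$, where, with $\ell=\ln(en)$,
\[
D=\sqrt t\,\ell^2\ \text{ if }\ell\le\sqrt t,\qquad
D=\min\Big\{t,\frac{\ell}{\ln(e\ell/\sqrt t)}\Big\}^3\ \text{ if }\ell>\sqrt t .
\]
For a target error $\eps$, put $t_*=\eps^{-2/(q-1)}/\ln^4(1/\eps)$. The formula has the following consequences.
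\begin{itemize}
\item The sample complexity is $\Theta(1/\eps^2+t_*)$. It is attained by measuring $O(t_*)$ samples at a time, and every estimator with $\poly(1/\eps)$ samples must measure $\Omega(t_*)$ samples at a time.
\item With no limit on the number of samples, the least $t$ that permits dimension-independent estimation is $\Theta(\eps^{-1/(3(q-1))})$.
\end{itemize}
For $0<q<1$, we also show that the associated promise problem, previously known to be $\mathsf{NIQSZK}$-hard, is $\PSPACE$-complete.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The trace $\tr(\rho^q)$ of a power of a quantum state determines its R\'enyi entropy and its Tsallis entropy $\mathrm S^{\mathrm T}_q(\rho)=(\tr(\rho^q)-1)/(1-q)$. For an integer $q\ge2$, the Shift test \cite{EAO02} estimates it to additive error $\eps$ with $O(1/\eps^2)$ samples, and acts on only $q$ samples at a time.

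For non-integer $q>1$, Liu and Wang \cite{LW25} found the first estimator whose cost depends on neither the dimension nor the rank. Chen, Liu, and Wang \cite{CW25,CLW26} reduced the sample complexity to $O(\log(1/\eps)/\eps^2)$ for $q>2$ and to $O(\log(1/\eps)/\eps^{2/(q-1)})$ for $1<q<2$. They also proved the lower bound $\Omega(1/\eps^{\max\{2,1/(q-1)\}})$, which Wang \cite{Wan26} raised to $\widetilde\Omega(1/\eps^{2/(q-1)})$ for $1<q<2$.

Unlike the Shift test, the estimators of \cite{CLW26} need very large joint measurements: each one acts on a $1/\log(1/\eps)$ fraction of all the samples. Some growth in size is unavoidable. Ye, Liu, and Deng \cite{YLD25} showed that measurements on a bounded number of samples cannot reach arbitrary precision at a dimension-independent cost. This leaves open how large the measurements must be, and how many additional samples are needed when they are smaller. Finding optimal estimators under restricted measurements is one of the problems posed in \cite[Section 1.4]{CLW26}.

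In this paper, we determine the whole trade-off between the error, the number of samples, and the size of the joint measurements. We also determine the computational complexity of the problem for $0<q<1$.

\subsection{Main Results}

Let $1\le t\le n$. An \emph{$(n,t)$-estimator} works in rounds and uses at most $n$ samples of $\rho$ in total. In each round it applies an arbitrary POVM to a \emph{batch} of at most $t$ fresh samples, and keeps only the classical outcome. The POVM and the size of the batch may depend on all earlier outcomes. Taking $t=n$ imposes no restriction.

Let $\eps_q(n,t;d)$ be the infimum of all $\eps$ such that some $(n,t)$-estimator is within $\eps$ of $\tr(\rho^q)$ with probability at least $2/3$, for every $d$-dimensional state $\rho$. The best dimension-independent error is $\eps_q(n,t)=\sup_d\eps_q(n,t;d)$.

\paragraph{The case of $q>1$.}
Throughout the paper, $\ell=\ln(en)$ and
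\begin{equation}\label{eq:D}
D(n,t)=\begin{cases}
\sqrt t\,\ell^2, & \ell\le\sqrt t\quad\text{(large batches)},\\[4pt]
\min\Big\{t,\dfrac{\ell}{\ln(e\ell/\sqrt t)}\Big\}^3, & \ell>\sqrt t\quad\text{(small batches)}.
\end{cases}
\end{equation}

\begin{theorem}[Optimal trade-off; Theorems \ref{thm:ub-large}, \ref{thm:lb-large}, \ref{thm:ub-small} and \ref{thm:lb-small} combined]\label{thm:main}
For every non-integer $q>1$ and all $1\le t\le n$,
\[
\eps_q(n,t)=\Theta\Big(\frac1{\sqrt n}+\frac1{D(n,t)^{q-1}}\Big),
\]
with constants depending only on $q$. The upper bound is attained by non-adaptive weak Schur sampling. The lower bound holds for adaptive estimators, already in dimension $d=O(n^{6q+4})$.
\end{theorem}

We now read the theorem in terms of a sufficiently small target error $\eps$. Put
\[
\Delta=\eps^{-\frac1{q-1}},\qquad t_*=\frac{\Delta^2}{\ln^4(1/\eps)} .
\]

\begin{corollary}[Polynomially many samples]\label{cor:poly}
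For non-integer $q>1$, the dimension-independent sample complexity of estimating $\tr(\rho^q)$ is
\[
\Theta\Big(\frac1{\eps^2}\Big)\ \text{ if }q>2,\qquad
\Theta\Big(\frac1{\eps^{2/(q-1)}\log^4(1/\eps)}\Big)\ \text{ if }1<q<2 .
\]
In both cases it is attained with batches of size $O(t_*)$. Every dimension-independent estimator that uses $\poly(1/\eps)$ samples needs batches of size $\Omega(t_*)$, where the constant also depends on the polynomial.
\end{corollary}

A single estimator is therefore optimal in both resources. For $q>2$, its batches are polynomially smaller than those of \cite{CLW26}. For $1<q<2$, the batch size of any estimator with polynomially many samples is at least a constant times the entire optimal sample complexity. Below $t_*$, the cost is as follows.

\begin{corollary}[Smaller batches]\label{cor:small}
Let $N(\eps,t)$ be the dimension-independent sample complexity with batches of size at most $t$. For each non-integer $q>1$ there are $c,C>0$ such that
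\[
N(\eps,t)=\begin{cases}
\exp\big(\Theta((\Delta^2/t)^{1/4})\big), & \Delta^{2/3}\le t\le t_*,\\[2pt]
\exp\big(\Theta(\Delta^{1/3}\ln(e\Delta^{2/3}/t))\big), & C\Delta^{1/3}\le t\le\Delta^{2/3},\\[2pt]
\infty, & t\le c\Delta^{1/3}.
\end{cases}
\]
\end{corollary}

The cube root is not what polynomial approximation suggests. A polynomial that is uniformly $\eps$-close to $x^{q-1}$ on $[0,1]$ has degree of order at least $\Delta^{1/2}$. Our estimator for small batches does better because it combines the estimated moments nonlinearly. Table \ref{tab:summary} compares our bounds with the earlier ones.

\begin{table}[ht]
\centering
\caption{Dimension-independent estimation of $\tr(\rho^q)$ for non-integer $q>1$.}\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Order & Samples & Batch size & Reference\\
\midrule
$q>2$ & $O(\eps^{-2}\log(1/\eps))$ & $O(\eps^{-2})$ & \cite{CLW26}\\
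 & $\Omega(\eps^{-2})$ & any & \cite{CLW26}\\
 & $\Theta(\eps^{-2})$ & $\Theta(\Delta^2/\log^4(1/\eps))$ & This work\\
\midrule
$1<q<2$ & $O(\Delta^2\log(1/\eps))$ & $O(\Delta^2)$ & \cite{CLW26}\\
 & $\widetilde\Omega(\Delta^2)$ & any & \cite{Wan26}\\
 & $\Theta(\Delta^2/\log^4(1/\eps))$ & $\Theta(\Delta^2/\log^4(1/\eps))$ & This work\\
\midrule
$q>1$ & $\poly(1/\eps)$ & $\Theta(\Delta^2/\log^4(1/\eps))$ & This work\\
 & finite & $\Theta(\Delta^{1/3})$ & This work\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The case of $0<q<1$.}
Here the sample complexity is known up to logarithmic factors \cite{CW26,Wan26}, and we do not improve it. We consider the promise problem $\QEA$, in which the state is specified by a circuit. It is $\mathsf{BQP}$-complete for $q>1$ \cite{LW25,Liu26a}, and it is $\mathsf{NIQSZK}$-hard for $0<q<1$ \cite[Theorem 1.4]{CLW26}.

\begin{theorem}[Informal version of Theorem \ref{thm:pspace}]
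For every polynomial-time computable $q\in(0,1)$, the problem $\QEA$ with a constant or inverse-polynomial gap is $\PSPACE$-complete.
\end{theorem}

In particular, the problem is not in $\mathsf{NIQSZK}$ unless $\mathsf{NIQSZK}=\PSPACE$.

\subsection{Techniques}

\paragraph{Upper bounds.}
For large batches, we approximate $x^q$ by a polynomial $f$ and average an unbiased estimator of $\tr f(\rho)$ over the batches. The variance is controlled by the quantum Hoeffding decomposition \cite{GB10}. This method of analysis is due to Bakshi, Singh, and Tan \cite{BST26} and to Chen, Gao, and Wang \cite{CGW26}. We include a proof of the dimension-free version that we need.

For small batches, we estimate the first $K$ elementary symmetric polynomials of the spectrum and fit a spectrum to them. The main step is a stability statement (Lemma \ref{lem:stable}): these $K$ numbers determine $\tr(\rho^q)$ up to $O(K^{-3(q-1)})$. They fix the entire function $\det(I+z\rho)$ up to $e^{-\Omega(K)}$ for $|z|\lesssim K$. A harmonic measure estimate then carries the information about its logarithmic derivative along the positive axis as far as $z\approx K^3$.

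\paragraph{Lower bounds.}
We use moment matching, as in classical functional estimation \cite{JVHW15,WY16} and its quantum versions \cite{FOW26,Wan26}. The hard instances in those works have random spectra. In our setting the same state is measured in up to exponentially many batches, so we construct two \emph{fixed} spectra whose first $K$ moments agree \emph{exactly}. There are three steps.

First, we move a large group of small eigenvalues and let $K$ other groups compensate, according to an ordinary differential equation (Lemma \ref{lem:path}). All multiplicities are integers, and this constraint is what produces the exponent $3$. Second, we bound the speed of the Schur--Weyl distribution along this path (Lemma \ref{lem:speed}). If half of the mass is spread thinly, the derivative with respect to the $k$-th moment has norm at most $(2\sqrt t)^k$, whatever the other half is. Third, we show that adaptivity does not help in large dimension (Lemma \ref{lem:adaptive}). This last step follows the approach of \cite{CCHL21,YLD25}; our proof uses Bombieri's inequality.

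\paragraph{Computational hardness for $0<q<1$.}
Appending a maximally mixed qubit multiplies $\tr(\rho^q)$ by $2^{1-q}$. Constant precision is therefore as hard as exponentially small precision, which often leads to $\PSPACE$ \cite{FL18}. Using Barrington's construction \cite{Bar89}, as applied to $\PSPACE$ by Cai and Furst \cite{CF91}, we prepare a state with one of two explicitly known spectra. The singularity of $x^q$ at $0$ separates the two traces.

\subsection{Related Work}

Dimension-dependent estimation of quantum entropies was studied in \cite{AISW20}. With unrestricted measurements, tight bounds are now known for the spectrum \cite{PSTW26,BST26,Wan26} and for the von Neumann entropy \cite{CGW26,Wan26}. Nearly tight bounds are known for R\'enyi and Tsallis entropies \cite{CW26,Wan26}. The case $t=n$ of Theorem \ref{thm:main} is close to this line of work, in which a saving of four logarithmic factors already appears. Our main contribution is the dependence on $t$.

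Trade-offs between batch size and sample complexity are known for tomography \cite{CLL24,KLMR26}. For purity and higher integer moments under restricted measurements, see \cite{CCHL21,YLD25,Zen26,Liu26b}. The closest of these to our work is \cite{YLD25}. It shows, for fixed $t$, that batches of size $t$ need $\Omega(\sqrt d)$ samples to distinguish spectra that share their first $t$ moments, and it notes the consequence for non-integer powers. We determine how far apart $\tr(\rho^q)$ can be on such spectra. We also treat spectra that share far fewer than $t$ moments, as is needed for Corollary \ref{cor:poly}. Newton's identities were used in \cite{SLLJ25} to infer high integer moments from low ones.

\subsection{Discussion}

Corollary \ref{cor:poly} settles the first two questions of \cite[Section 1.4]{CLW26} for $q>1$, up to constant factors. Theorem \ref{thm:main} settles the fourth for dimension-independent estimators with bounded batches and non-integer $q>1$. Some questions remain.
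\begin{enumerate}
\item What is $\eps_q(n,t;d)$ when $d$ is too small for our lower bound to apply?
\item What happens if a few qubits of quantum memory may be kept between rounds?
\item How do the constants behave as $q$ approaches an integer?
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

The letters $c,C$ denote positive constants that may change from line to line. They, and all implied constants, depend only on $q$. Until Section \ref{sec:hard}, $q>1$ is not an integer, and
\[
s=q-1,\qquad m=\lceil s\rceil,\qquad\text{so that } m-1<s<m .
\]
For a finite nonnegative vector $\alpha$, let $p_k(\alpha)=\sum_i\alpha_i^k$ and $|\alpha|=p_1(\alpha)$, and let $e_k(\alpha)$ be the $k$-th elementary symmetric polynomial. If $|\alpha|=1$, then $0\le e_k(\alpha)\le1/k!$. Divided differences are written $h[x_1,\dots,x_j]$, and $T_k$ is the Chebyshev polynomial with $T_k(\cos\theta)=\cos k\theta$.

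Rescaling the variable of integration shows that there is $c_s>0$ such that, for all $x\ge0$,
\begin{equation}\label{eq:integral}
x^s=c_s\int_0^\infty u^{-q}\frac{(xu)^m}{1+xu}\,du=c_s\int_0^\infty v^{s-m}\frac{x^m}{v+x}\,dv .
\end{equation}
We use three classical facts.

\begin{fact}[{Cosine series; see \cite[\S3.631]{GR07}}]\label{fact:cos}
For non-integer $\beta>0$, we have $(1-\cos\theta)^\beta=\sum_{k\ge0}a_k\cos k\theta$, where
\[
a_0=\frac{\Gamma(2\beta+1)}{2^\beta\,\Gamma(\beta+1)^2},\qquad
a_k=-\frac{2^{1-\beta}\Gamma(2\beta+1)\sin\pi\beta}{\pi}\cdot\frac{\Gamma(k-\beta)}{\Gamma(k+\beta+1)}\quad(k\ge1).
\]
The last ratio is $(1+o(1))k^{-2\beta-1}$. Equivalently, $x^\beta=\sum_ka_kT_k(1-x)$ on $[0,2]$.
\end{fact}

\begin{fact}[{Two-constants theorem; see \cite[Section 4.3]{Ran95}}]\label{fact:two}
Let $\phi$ be holomorphic on the open right half-plane, with $|\phi|\le A$. Suppose that $\phi$ extends continuously to the segment $(-\mathrm ia,\mathrm ia)$ and that $|\phi|\le B$ there. Then, for $x>0$, we have $|\phi(x)|\le A^{1-\omega}B^\omega$ with $\omega=\frac2\pi\arctan(a/x)$.
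\end{fact}

\begin{fact}[Bombieri's inequality \cite{BBEM90}]\label{fact:bombieri}
For a complex polynomial $P=\sum_ac_az^a$ in several variables, let $\|P\|_{\mathrm B}^2=\sum_aa!\,|c_a|^2$, where $a!=\prod_ia_i!$. If $P$ and $Q$ are homogeneous, then $\|PQ\|_{\mathrm B}\ge\|P\|_{\mathrm B}\|Q\|_{\mathrm B}$.
\end{fact}

\subsection{Weak Schur sampling}

The symmetric group $\Sym_t$ permutes the factors of $(\C^d)^{\otimes t}$. Weak Schur sampling \cite{CHW07} measures its isotypic components, which are indexed by partitions $\lambda\vdash t$. It therefore measures all Hermitian central elements of $\C[\Sym_t]$ simultaneously. If $\rho$ has spectrum $\alpha$, the outcome on $\rho^{\otimes t}$ has the Schur--Weyl distribution $\SW^t(\alpha)$, which gives $\lambda$ the probability $\dim(\lambda)s_\lambda(\alpha)$. Here $\dim(\lambda)$ is the degree of the irreducible character $\chi_\lambda$, and the Schur polynomial $s_\lambda$ is given by Frobenius' formula \cite[Section I.7]{Mac95}:
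\begin{equation}\label{eq:frobenius}
s_\lambda(\alpha)=\frac1{t!}\sum_{\sigma\in\Sym_t}\chi_\lambda(\sigma)\prod_{\text{cycles }o\text{ of }\sigma}p_{|o|}(\alpha).
\end{equation}
It is nonnegative on nonnegative vectors.

Let $\Omega_\alpha=\E_U[(U\rho U^\dagger)^{\otimes t}]$ for a Haar random unitary $U$. By Schur--Weyl duality, $\Omega_\alpha$ is a scalar on each isotypic component. Hence
\begin{equation}\label{eq:twirl}
\|\Omega_\alpha-\Omega_\beta\|_1=\|\SW^t(\alpha)-\SW^t(\beta)\|_1 .
\end{equation}

\subsection{Unbiased estimators of polynomials}

Let $F(X)=\sum_{k=1}^t\tr(A_kX^{\otimes k})$, where $A_k$ is Hermitian and commutes with $\Sym_k$. Writing $A_k^{(S)}$ for $A_k$ acting on the registers in $S$, define
\[
\widehat F=\sum_{k=1}^t\binom tk^{-1}\sum_{S\subseteq[t],\,|S|=k}A_k^{(S)} .
\]
Measuring $\widehat F$ on $\rho^{\otimes t}$ gives an unbiased estimate of $F(\rho)$.

We use linear combinations of $\tr(X^k)$, for which $A_k$ is the average of the $k$-cycles. We also use the coefficient $e_k(X)$ of $z^k$ in $\det(I+zX)$, for which $A_k$ is the antisymmetrizer. In these cases $\widehat F$ is central in $\C[\Sym_t]$, so its value is a function $\widehat F(\lambda)$ of the outcome of weak Schur sampling.

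\begin{lemma}[Quantum Hoeffding bound; cf.\ \cite{GB10,BST26,CGW26}]\label{lem:hoeffding}
Write $F(\rho+H)=F(\rho)+\sum_{j=1}^t\tr(B_jH^{\otimes j})$ for all matrices $H$, where $B_j$ commutes with $\Sym_j$. Then
\[
\Var[\widehat F]\le\sum_{j=1}^tj!\,(e/t)^j\,\tr(\rho^{\otimes j}B_j^2).
\]
\end{lemma}

\begin{proof}
The operators $H^{\otimes j}$ span the commutant of $\Sym_j$, so $B_j$ is unique. Thus $B_j=\sum_k\binom kjA_{k\to j}$, where $A_{k\to j}$ is $A_k$ with $k-j$ registers contracted against $\rho$. In particular $B_j$ is Hermitian.

Consider the semi-inner product $\tr(\rho^{\otimes t}X^\dagger Y)$. Let $\mathcal E_i$ apply the map $X\mapsto\tr(\rho X)I$ to register $i$. The $\mathcal E_i$ are commuting orthogonal projections. So the variance is the sum, over nonempty $J\subseteq[t]$, of the squared norms of
\[
\prod_{i\in J}(1-\mathcal E_i)\prod_{i\notin J}\mathcal E_i\,\widehat F=\binom tj^{-1}\prod_{i\in J}(1-\mathcal E_i)\,B_j^{(J)},\qquad j=|J| .
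\]
The equality holds because only sets $S\supseteq J$ contribute, and $\binom{t-j}{k-j}/\binom tk=\binom kj/\binom tj$. Projections do not increase the norm, so the variance is at most $\sum_j\binom tj^{-1}\tr(\rho^{\otimes j}B_j^2)$. Finally, $t!/(t-j)!\ge(t!)^{j/t}\ge(t/e)^j$.
\end{proof}

\section{The Case of Large Batches}

\subsection{Upper bound}

Let $a_k$ be the coefficients in Fact \ref{fact:cos} for $\beta=s$, so that $|a_k|\le C(k+1)^{-2s-1}$. Define
\[
f_k(x)=\int_0^xT_k(1-y)\,dy,\qquad F_k(X)=\tr f_k(X).
\]

\begin{algorithm}[ht]
\caption{Estimating $\tr(\rho^q)$ when $\ell\le\sqrt t$}\label{alg:large}
\begin{algorithmic}[1]
\Require $n$ samples of $\rho$ and a batch size $t$.
\Ensure An estimate of $\tr(\rho^q)$.
\State $L\gets\lfloor c_0t^{1/4}\ell\rfloor$ for a small constant $c_0\le1/2$. If $L=0$, return $0$.
\State Apply weak Schur sampling to $b=\lfloor n/t\rfloor$ batches of size $t$, obtaining $\lambda^{(1)},\dots,\lambda^{(b)}$.
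\State \Return $\frac qb\sum_{i=1}^b\sum_{k=0}^La_k\widehat F_k(\lambda^{(i)})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub-large}
If $\ell\le\sqrt t$, then Algorithm \ref{alg:large} has error $O(n^{-1/2}+(\sqrt t\,\ell^2)^{-s})$ with probability at least $2/3$.
\end{theorem}

The proof rests on the following variance bound, which parallels \cite[Section 4]{CGW26}.

\begin{lemma}\label{lem:cheb}
There is an absolute constant $C_0$ such that, for every state $\rho$ and every integer $0\le k\le t^{3/4}/2$,
\[
\sqrt{\Var[\widehat F_k]}\le C_0\,t^{-1/2}\exp(C_0k/t^{1/4}).
\]
\end{lemma}

\begin{proof}
The degree of $f_k$ is $k+1\le t$, so $\widehat F_k$ is defined. The case $k=0$ is trivial. Let $k\ge1$ and $h(x)=T_k(1-x)$, and work in a basis in which $\rho=\diag(\alpha)$.

The part of $\tr(\rho+H)^a$ that has degree $j$ in $H$ is
\[
\frac aj\sum_{b_1+\dots+b_j=a-j}\tr(\rho^{b_1}H\cdots\rho^{b_j}H).
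\]
The divided difference of $ax^{a-1}$ at $x_1,\dots,x_j$ is $a\sum x_1^{b_1}\cdots x_j^{b_j}$, over the same index set. By linearity, $B_j=Y_jZ_j/j!$. Here $Z_j$ is the sum of all $j$-cycles, and $Y_j$ is the diagonal operator with entries $h[\alpha_{i_1},\dots,\alpha_{i_j}]$, which commutes with $\Sym_j$.

Every permutation occurs at most $(j-1)!$ times in $Z_j^2$. Also $\tr(\sigma X)\ge0$ whenever $X$ is diagonal and nonnegative. So Lemma \ref{lem:hoeffding} gives
\begin{equation}\label{eq:var}
\Var[\widehat F_k]\le\sum_{j=1}^t(e/t)^j\sum_{\sigma\in\Sym_j}\tr(\sigma\rho^{\otimes j}Y_j^2).
\end{equation}

To bound $Y_j$, fix $v>0$ and consider the ellipse $z=2\sin^2(\varphi+\mathrm iv)$, $\varphi\in\mathbb R$. It encloses $[0,2]$, and on it $|h(z)|=|\cos(2k(\varphi+\mathrm iv))|\le e^{2kv}$. For $x=2\sin^2\psi\in[0,1]$,
\[
|z-x|=2\,|\sin(\varphi-\psi+\mathrm iv)|\,|\sin(\varphi+\psi+\mathrm iv)|\ge2v\sqrt{v^2+x/4}.
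\]
Indeed, $|\sin(a+\mathrm iv)|^2\ge\sin^2a+v^2$, and one of the numbers $|\sin(\varphi\pm\psi)|$ is at least $|\sin2\psi|/2\ge\sqrt x/2$.

By the maximum principle, replacing a polynomial $P(z)$ by $(P(z)-P(x))/(z-x)$ multiplies its maximum modulus on the ellipse by at most $1/(v\sqrt{v^2+x/4})$. Applying this $\nu=j-1$ times gives
\[
h[x_1,\dots,x_j]^2\le e^{4kv}\prod_{i=2}^j\frac1{v^2(v^2+x_i/4)}\qquad(x_1,\dots,x_j\in[0,1]).
\]
Hence $\rho^{\otimes j}Y_j^2\le e^{4kv}\rho\otimes Q^{\otimes\nu}$ entrywise, where $Q=v^{-2}\rho\,(v^2I+\rho/4)^{-1}$. Note that $\tr Q\le v^{-4}$ and $\|Q\|\le4v^{-2}$.

Build $\sigma\in\Sym_j$ by inserting the registers $2,\dots,j$ in turn. A new fixed point multiplies the trace by $\tr Q$. Each of the at most $\nu$ insertions into an existing cycle multiplies it by at most $\|Q\|$. Therefore
\[
\sum_{\sigma\in\Sym_j}\tr\big(\sigma(\rho\otimes Q^{\otimes\nu})\big)\le(v^{-4}+4\nu v^{-2})^\nu .
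\]
The term $j=1$ of \eqref{eq:var} is at most $e/t$. In each other term we choose $v=\nu/k$, and obtain
\[
\Var[\widehat F_k]\le\frac et\bigg(1+\sum_{\nu\ge1}\Big(\frac{2e^5k^4}{t\nu^4}\Big)^\nu+\sum_{\nu\ge1}\Big(\frac{8e^5k^2}{t\nu}\Big)^\nu\bigg)\le\frac Ct\exp\Big(\frac{Ck}{t^{1/4}}+\frac{Ck^2}t\Big).
\]
Here we used $\sum_\nu(y/\nu)^{a\nu}\le(\sum_\nu y^\nu/\nu!)^a\le e^{ay}$ for $a\in\{1,4\}$. Since $k\le t^{3/4}$, we have $k^2/t\le k/t^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub-large}]
Take $c_0=\min\{1/2,1/(6C_0)\}$. If $L=0$, then $\sqrt t\,\ell^2=O(1)$ and the claim is trivial. Otherwise $L^2=\Theta(\sqrt t\,\ell^2)$ and $L\le t^{3/4}/2$.

For $x\in[0,1]$, integrating the series for $qx^s$ gives
\[
\Big|x^q-q\sum_{k\le L}a_kf_k(x)\Big|\le qx\sum_{k>L}|a_k|\le CxL^{-2s}.
\]
The eigenvalues of $\rho$ sum to $1$, so the bias is $O(L^{-2s})$.

There are $b\ge n/(2t)$ independent batches. By Lemma \ref{lem:cheb} and the triangle inequality, the standard deviation of the output is at most
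\[
\frac C{\sqrt n}\sum_{k=0}^L(k+1)^{-2s-1}\,n^{k/(6L)} .
\]
If $n^{1/6}\le L^s$, then $n^{k/(6L)}\le L^{sk/L}\le(k+1)^s$ by concavity of $\ln(1+k)$, and the bound is $O(n^{-1/2})$. If $n^{1/6}>L^s$, the bound is $O(n^{-1/3})=O(L^{-2s})$. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lb-large}
If $\ell\le\sqrt t$ and $d\ge Cn^{6q+4}$, then $\eps_q(n,t;d)=\Omega(n^{-1/2}+(\sqrt t\,\ell^2)^{-s})$.
\end{theorem}

The term $n^{-1/2}$ is known. By \cite[Theorem 3.2]{CLW26}, error $\eps$ requires $\Omega(1/\eps^2)$ samples with unrestricted measurements, and the hard instances are the qubit states $\diag(\frac23\pm\eps,\frac13\mp\eps)$.

For the other term we prove four lemmas. They hold for all $1\le t\le n$, and we use them again in Section \ref{sec:small-lb}.

\subsubsection{A path of spectra with constant moments}

\begin{lemma}\label{lem:path}
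There is an absolute constant $\eta\in(0,1)$ with the following property. For all integers $K\ge q+4$ and $M\ge K^3$, there is a continuously differentiable path $\alpha(\theta)$, $0\le\theta\le\eta$, of nonnegative vectors of a fixed length at most $4M$, such that:
\begin{enumerate}
\item[(a)] $|\alpha(\theta)|\le1/2$, $\ \max_i\alpha_i(\theta)\le K^2/M$, and $\sum_i|\alpha_i'(\theta)|\le1$;
\item[(b)] $p_k(\alpha(\theta))$ does not depend on $\theta$, for each integer $1\le k\le K$;
\item[(c)] $|p_q(\alpha(\eta))-p_q(\alpha(0))|\ge cM^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=K-2$ and $Z=\{1,4,9,\dots,J^2\}\cup\{2,3\}$, so that $|Z|=K$. Call a point $(\theta,(x_z)_{z\in Z})$ \emph{admissible} if $0\le\theta\le1/4$ and $|x_z-z|\le1/4$ for all $z$. Consider the Lagrange weights
\[
\Lambda_z=\prod_{w\in Z\setminus\{z\}}\frac{\theta-x_w}{x_z-x_w}.
\]
We claim that, for an absolute constant $C_1\ge1$, every admissible point satisfies
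\begin{equation}\label{eq:lagrange}
|\Lambda_z|\le C_1/z^2 .
\end{equation}

First take $\theta=0$ and $x_w=w$ for all $w$. For $z=j^2$,
\[
|\Lambda_z|=\frac6{|z-2|\,|z-3|}\cdot\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le\frac{12}{|z-2|\,|z-3|}=O(z^{-2}).
\]
For $z\in\{2,3\}$, we have $|\Lambda_z|\le3\prod_{i\le J}i^2/|i^2-z|=O(1)$.

Moving to any other admissible point multiplies the modulus of the factor indexed by $w$ by at most
\[
\frac{1+1/(2w)}{1-1/(2|z-w|)}\le\exp\Big(\frac1w+\frac1{|z-w|}\Big).
\]
The sums $\sum_w1/w$ and $\sum_{w\ne z}1/|z-w|$ are bounded by absolute constants. For the second sum with $z=j^2$, use $|i^2-j^2|\ge(i-j)^2$. This proves \eqref{eq:lagrange}.

Put $\mu_z=\lceil M/z^2\rceil$ and solve
\[
x_z'(\theta)=-M\Lambda_z/\mu_z,\qquad x_z(0)=z\qquad(z\in Z).
\]
The right-hand side is smooth near the admissible set, and it is bounded by $C_1$ on that set. So the solution exists and stays admissible up to $\eta=1/(4C_1)$.

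Let $\delta=c_1/M$ for a small absolute constant $c_1\le1$. Let $\alpha(\theta)$ consist of $M$ entries equal to $\delta\theta$ and, for each $z\in Z$, of $\mu_z$ entries equal to $\delta x_z(\theta)$. Since $\sum_z\mu_z\le2M+K$, the length is at most $4M$. Moreover,
\[
|\alpha|\le\delta\Big(M+\sum_z2z\Big(\frac M{z^2}+1\Big)\Big)=O\big(\delta(M+K^3)\big),\qquad
\max_i\alpha_i\le\delta K^2,\qquad\sum_i|\alpha_i'|\le4C_1\delta M .
\]
As $K^3\le M$, part (a) holds when $c_1$ is small enough.

For a continuously differentiable function $f$,
\begin{equation}\label{eq:flow}
\frac d{d\theta}\Big(Mf(\theta)+\sum_z\mu_zf(x_z)\Big)=M\Big(f'(\theta)-\sum_z\Lambda_zf'(x_z)\Big).
\end{equation}
The last bracket is the error at $\theta$ of interpolating $f'$ at the $K$ nodes $x_z$. It vanishes when $f'$ is a polynomial of degree less than $K$. This gives (b).

The interpolation error of $x\mapsto1/(v+x)$ at $\theta$ is $\frac1{v+\theta}\prod_z\frac{x_z-\theta}{x_z+v}$. Also, $x^m/(v+x)$ differs from $(-v)^m/(v+x)$ by a polynomial in $x$ of degree $m-1<K$. By \eqref{eq:integral}, the interpolation error of $x^s$ is therefore
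\[
(-1)^mc_s\int_0^\infty\frac{v^s}{v+\theta}\prod_{z\in Z}\frac{x_z-\theta}{x_z+v}\,dv .
\]
The integrand is positive. For $1/2\le v\le1$, the product is at least $\exp(-3\sum_z1/z)$, which is bounded below. So for $f(x)=x^q$, the derivative \eqref{eq:flow} has a fixed sign and modulus at least $cM$. It follows that $p_q(\alpha(\theta))$ changes by at least $c\eta M\delta^q=\Omega(M^{-s})$.
\end{proof}

\subsubsection{The speed of the Schur--Weyl distribution}

For a nonnegative vector $\alpha$ with $|\alpha|\le1$, let $\alpha^{[N]}$ be the probability vector obtained by appending $N$ entries equal to $(1-|\alpha|)/N$.

\begin{lemma}\label{lem:speed}
Let $\alpha(\theta)$, $0\le\theta\le\eta$, be a continuously differentiable path of nonnegative vectors with $|\alpha(\theta)|\le1/2$. For every $N\ge t$,
\[
\big\|\SW^t(\alpha(0)^{[N]})-\SW^t(\alpha(\eta)^{[N]})\big\|_1\le\frac{2t}N+\sum_{k=2}^t(2\sqrt t)^k\int_0^\eta\Big|\frac d{d\theta}p_k(\alpha(\theta))\Big|\,d\theta .
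\]
\end{lemma}

\begin{proof}
For $X\in\C[\Sym_t]$, let $\tau(X)$ be the coefficient of the identity. This is the normalized trace in the regular representation. Let $\|X\|_1=\tau(|X|)$ and $\|X\|_2=\tau(X^\dagger X)^{1/2}$. Then $\|X\|_1\le\|X\|_2$, and $\|X\|_2$ is the Euclidean norm of the coefficients of $X$.

Suppose that $U,V\subseteq[t]$ are disjoint, $X\in\C[\Sym_U]$, and $Y\in\C[\Sym_V]$. Then $|XY|=|X|\,|Y|$ and $\tau$ factorizes, so $\|XY\|_1=\|X\|_1\|Y\|_1$.

For a real sequence $x=(x_1,x_2,\dots)$ and $U\subseteq[t]$, define
\[
A_U(x)=\sum_{\sigma\in\Sym_U}\Big(\prod_{\text{cycles }o\text{ of }\sigma}x_{|o|}\Big)\sigma,\qquad A_\emptyset=1,\qquad A=A_{[t]} .
\]
Assigning each cycle either to $x$ or to $y$ gives
\begin{equation}\label{eq:split}
A(x+y)=\sum_{U\subseteq[t]}A_U(x)\,A_{U^c}(y).
\end{equation}

Write $p(\alpha)=(p_1(\alpha),p_2(\alpha),\dots)$. By \eqref{eq:frobenius}, the element $A_U(p(\alpha))$ acts on the irreducible representation $\lambda$ of $\Sym_U$ as the scalar $|U|!\,s_\lambda(\alpha)/\dim(\lambda)\ge0$. The corresponding central projection has trace $\dim(\lambda)^2/|U|!$. Consequently,
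\begin{equation}\label{eq:norms}
\|A_U(p(\alpha))\|_1=|\alpha|^{|U|},\qquad
\|A(p(\beta))-A(p(\beta'))\|_1=\|\SW^t(\beta)-\SW^t(\beta')\|_1
\end{equation}
for every nonnegative $\alpha$ and all probability vectors $\beta,\beta'$.

Fix $\alpha$ with $\gamma=1-|\alpha|\ge1/2$, and let
\[
x(\alpha)=p(\alpha)+(\gamma,0,0,\dots)=(1,p_2(\alpha),p_3(\alpha),\dots).
\]
We first compare $x(\alpha)$ with $p(\alpha^{[N]})=p(\alpha)+y$, where $y_k=\gamma^kN^{1-k}$. As in the comparison with the Plancherel distribution in \cite{CHW07}, for $V\subseteq[t]$ we have
\[
\|A_V(y)-\gamma^{|V|}\|_2^2=\gamma^{2|V|}\Big(\prod_{i<|V|}\Big(1+\frac i{N^2}\Big)-1\Big)\le\gamma^{2|V|}\frac{t^2}{N^2}.
\]
Since $\sum_U|\alpha|^{|U|}\gamma^{t-|U|}=1$, equations \eqref{eq:split} and \eqref{eq:norms} give
\begin{equation}\label{eq:dust}
\|A(p(\alpha^{[N]}))-A(x(\alpha))\|_1\le t/N .
\end{equation}

Next, let $2\le k\le t$. Differentiate \eqref{eq:split} with respect to $y_k$, at $x=p(\alpha)$ and $y=(\gamma,0,0,\dots)$:
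\[
(\partial_kA)(x(\alpha))=\sum_{|U|\le t-k}A_U(p(\alpha))\,\gamma^{t-|U|-k}\,Z_{k,U^c}.
\]
Here $Z_{k,V}$ is the sum of the $k$-cycles supported in $V$. There are at most $t^k$ of them, so $\|Z_{k,V}\|_1\le\|Z_{k,V}\|_2\le t^{k/2}$. Therefore
\[
\|(\partial_kA)(x(\alpha))\|_1\le\gamma^{-k}t^{k/2}\sum_U|\alpha|^{|U|}\gamma^{t-|U|}\le(2\sqrt t)^k .
\]
The first coordinate of $x(\alpha(\theta))$ is constant, and $A$ does not depend on $x_k$ for $k>t$. Integrate along the path, apply \eqref{eq:dust} at both ends, and use \eqref{eq:norms}.
\end{proof}

\subsubsection{Adaptive measurements}

An $(n,t)$-estimator has at most $n$ rounds. It can thus be simulated by a protocol with exactly $n$ rounds of exactly $t$ samples each, and we prove the lower bound for such protocols. We write the proof for discrete POVMs. For a general POVM $M$, replace its elements by their densities with respect to the measure $\tr M(\cdot)$.

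\begin{lemma}\label{lem:adaptive}
Let $\alpha$ be a probability vector of length $r\le d$. Let $\rho=\sum_i\alpha_iu_iu_i^\dagger$, where $u_1,\dots,u_r$ are independent uniformly random unit vectors in $\C^d$.
\begin{enumerate}
\item[(a)] $\E|\tr(\rho^q)-p_q(\alpha)|\le2qr/\sqrt d$.
\item[(b)] Consider an adaptive protocol with $n$ rounds of $t$ samples. The law of its transcript on $\rho$, averaged over $\rho$, is within total variation distance $(nt)^2/d+ntr/\sqrt d$ of the law obtained by giving each round a fresh copy of $\Omega_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the matrix with columns $u_i$, and let $V=W(V^\dagger V)^{1/2}$ be its polar decomposition. By unitary invariance, $W$ is a Haar random isometry. So $\rho'=W\diag(\alpha)W^\dagger$ has spectrum $\alpha$, padded with zeros, and $\E[\rho'^{\otimes t}]=\Omega_\alpha$. In terms of the Frobenius norm,
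\[
\|\rho-\rho'\|_1\le2\|(V-W)\diag(\alpha)^{1/2}\|_{\mathrm F}\le2\|(V^\dagger V)^{1/2}-I\|_{\mathrm F}\le2\|V^\dagger V-I\|_{\mathrm F}.
\]
Since $\E|u_i^\dagger u_j|^2=1/d$ for $i\ne j$, we get $\E\|\rho-\rho'\|_1\le2r/\sqrt d$. The $\ell_1$ distance between the sorted spectra is at most $\|\rho-\rho'\|_1$, and $x^q$ is $q$-Lipschitz on $[0,1]$. This proves (a). It also gives
\begin{equation}\label{eq:round}
\tfrac12\|\E[\rho^{\otimes t}]-\Omega_\alpha\|_1\le tr/\sqrt d .
\end{equation}

Distinct monomials in the coordinates of $u_1,\dots,u_r$ are orthogonal. For one uniformly random unit vector $u$, we have $\E|u^a|^2=a!/(d(d+1)\cdots(d+|a|-1))$. So every homogeneous polynomial $P$ of degree $k$ in these coordinates satisfies
\[
(d+k)^{-k}\|P\|_{\mathrm B}^2\le\E|P|^2\le d^{-k}\|P\|_{\mathrm B}^2 .
\]
By Fact \ref{fact:bombieri}, homogeneous polynomials $P_1,\dots,P_n$ of degree $t$ therefore satisfy
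\[
\E\prod_{j=1}^n|P_j|^2\ge(1+nt/d)^{-nt}\prod_{j=1}^n\E|P_j|^2 .
\]

Fix a transcript, and let $M_1,\dots,M_n$ be the POVM elements along it. Each quantity
\[
\tr(M_j\rho^{\otimes t})=\sum_{i_1,\dots,i_t}\alpha_{i_1}\cdots\alpha_{i_t}\big\|M_j^{1/2}(u_{i_1}\otimes\dots\otimes u_{i_t})\big\|^2
\]
is a sum of squared moduli of homogeneous polynomials of degree $t$. Expanding the product, we find
\[
\E\prod_j\tr(M_j\rho^{\otimes t})\ge\Big(1-\frac{(nt)^2}d\Big)\prod_j\tr\big(M_j\,\E[\rho^{\otimes t}]\big).
\]
This holds for every transcript. So the transcript law is within $(nt)^2/d$ of the law obtained from fresh copies of $\E[\rho^{\otimes t}]$. Replacing these copies by $\Omega_\alpha$ one at a time and using \eqref{eq:round} proves (b).
\end{proof}

\subsubsection{Proof of the lower bound}

\begin{lemma}\label{lem:master}
Let $K\ge q+4$ and $M\ge K^3$ be integers, and put $\zeta=4\sqrt t\,K^2/M$. Suppose that either $K\ge t$, or both $\zeta\le1/2$ and $\zeta^K\le e^{-6\ell}$. Then
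\[
\eps_q(n,t;d)\ge cM^{-s}\qquad\text{for all }d\ge C(M+n^2)^2(n^4+M^{2s}).
\]
In particular, if $M=O(n^3)$, then dimension $O(n^{6q+4})$ suffices.
\end{lemma}

\begin{proof}
Take the path of Lemma \ref{lem:path}. Let $N=100nt$, $\beta=\alpha(0)^{[N]}$, and $\beta'=\alpha(\eta)^{[N]}$. The mass $|\alpha(\theta)|$ is constant, so the appended entries are the same in both vectors. Hence $g=|p_q(\beta)-p_q(\beta')|\ge cM^{-s}$.

In Lemma \ref{lem:speed}, the terms with $k\le K$ vanish. If $K\ge t$, no other terms remain. Otherwise we use $|\frac d{d\theta}p_k|\le k(K^2/M)^{k-1}$ and $k\le2^k$ to bound the sum by
\[
4\sqrt t\sum_{k>K}\zeta^{k-1}\le8\sqrt n\,(en)^{-6}\le\frac1{50n}.
\]
In both cases, \eqref{eq:twirl} gives $\|\Omega_\beta-\Omega_{\beta'}\|_1\le1/(25n)$. So the transcript laws on fresh copies of $\Omega_\beta$ and of $\Omega_{\beta'}$ are within total variation distance $1/50$.

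Apply Lemma \ref{lem:adaptive} to $\beta$ and to $\beta'$, with $r\le4M+100n^2$. For $d$ as in the statement, the transcript laws on the two random states are within total variation distance $1/10$. By Markov's inequality, in each case $\tr(\rho^q)$ is within $g/4$ of $p_q(\beta)$ or $p_q(\beta')$, respectively, with probability at least $0.99$.

An estimator with error less than $g/4$ would then identify each of the two cases with probability at least $0.65$. This requires total variation distance at least $0.3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb-large}]
Take $K=\lceil q+4+6\ell\rceil$ and $M=\lceil K^2(K+12\sqrt t)\rceil$. Then $\zeta\le1/3$, so $\zeta^K\le e^{-6\ell}$. Since $1\le\ell\le\sqrt t$, we have $M=O(\sqrt t\,\ell^2)$, which is $O(n^3)$. Now apply Lemma \ref{lem:master}.
\end{proof}

\section{The Case of Small Batches}

In Sections \ref{sec:small-ub} and \ref{sec:small-lb} we assume $\ell>\sqrt t$, and write
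\[
B=e\ell/\sqrt t>e,\qquad\kappa=\ell/\ln B,\qquad\text{so that }D(n,t)=\min\{t,\kappa\}^3 .
\]

\subsection{Upper bound}\label{sec:small-ub}

\begin{algorithm}[ht]
\caption{Estimating $\tr(\rho^q)$ when $\ell>\sqrt t$}\label{alg:small}
\begin{algorithmic}[1]
\Require $n$ samples of a $d$-dimensional state $\rho$ and a batch size $t$.
\Ensure An estimate of $\tr(\rho^q)$.
\State $K\gets\lfloor\min\{t,\kappa\}/20\rfloor$ and $R\gets K/10$. If $K<20$, return $0$.
\State Apply weak Schur sampling to $b=\lfloor n/t\rfloor$ batches of size $t$, obtaining $\lambda^{(1)},\dots,\lambda^{(b)}$.
\State $\bar e_k\gets\frac1b\sum_{i=1}^b\widehat e_k(\lambda^{(i)})$ for $1\le k\le K$.
\State Find a probability vector $\hat\alpha\in\mathbb R^d$ that minimizes $W(\hat\alpha)=\sum_{k=1}^KR^k|e_k(\hat\alpha)-\bar e_k|$.
\State \Return $p_q(\hat\alpha)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub-small}
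If $\ell>\sqrt t$, then Algorithm \ref{alg:small} has error $O(\min\{t,\kappa\}^{-3s})$ with probability at least $2/3$.
\end{theorem}

We first prove that the fitted quantities determine $p_q$. By Lemma \ref{lem:path} with $M=K^3$, the following bound is optimal even for vectors whose first $K$ moments agree exactly.

\begin{lemma}\label{lem:stable}
Let $K\ge1$ be an integer and $R=K/10$. If two probability vectors $\alpha,\beta$ of any finite length satisfy
\[
\sum_{k=1}^KR^k|e_k(\alpha)-e_k(\beta)|\le2e^{-K},
\]
then $|p_q(\alpha)-p_q(\beta)|\le CK^{-3s}$.
\end{lemma}

\begin{proof}
We may assume $K\ge\max\{20,m\}$. Define
\[
E_\alpha(z)=\prod_i(1+\alpha_iz)=\sum_{k\ge0}e_k(\alpha)z^k,\qquad
G_\alpha(z)=\frac{E_\alpha'(z)}{E_\alpha(z)}=\sum_i\frac{\alpha_i}{1+\alpha_iz}.
\]
For $u\ge0$, we have $E_\alpha(u)\ge1$ and $0<G_\alpha(u)\le1$.

\emph{Step 1: small arguments.}
Since $\sum_{k>K}R^k/k!\le\sum_{k>K}(e/10)^k\le e^{-K}$, we have
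\[
\sum_{k\ge1}R^k|e_k(\alpha)-e_k(\beta)|\le3e^{-K}.
\]
For $0\le u\le R/2$, both $u^k$ and $ku^{k-1}$ are at most $R^k$. So $|E_\alpha-E_\beta|$ and $|E_\alpha'-E_\beta'|$ are at most $3e^{-K}$ on this interval, and
\begin{equation}\label{eq:near}
|G_\alpha(u)-G_\beta(u)|=\frac{|(E_\alpha'-E_\beta')(u)-G_\beta(u)(E_\alpha-E_\beta)(u)|}{E_\alpha(u)}\le6e^{-K}\qquad(0\le u\le R/2).
\end{equation}
By Newton's identities, $p_k$ is a fixed polynomial in $e_1,\dots,e_k\in[0,1]$. Hence also
\begin{equation}\label{eq:newton}
|p_k(\alpha)-p_k(\beta)|\le Ce^{-K}\qquad(1\le k\le m).
\end{equation}

\emph{Step 2: large arguments.}
Fix $u>R/2$. For $z\in\C\setminus(-\infty,0]$, the principal root $w=\sqrt z$ has positive real part. So does
\[
wG_\alpha(z)=\sum_i\frac{\alpha_i}{w^{-1}+\alpha_iw}.
\]
It follows that
\[
\phi(z)=\frac{\sqrt u}{\sqrt u+wG_\beta(z)}-\frac{\sqrt u}{\sqrt u+wG_\alpha(z)}
=\frac{\sqrt u\,w\,(G_\alpha(z)-G_\beta(z))}{(\sqrt u+wG_\alpha(z))(\sqrt u+wG_\beta(z))}
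\]
is holomorphic on $\C\setminus(-\infty,0]$ and satisfies $|\phi|\le2$. By \eqref{eq:near}, $|\phi|\le6e^{-K}$ on $(0,R/2]$. At $z=u$, we have $|\phi(u)|\ge|G_\alpha(u)-G_\beta(u)|/4$.

Apply Fact \ref{fact:two} to $\xi\mapsto\phi(\xi^2+R/2)$, with $a=\sqrt{R/2}$ and $x=\sqrt{u-R/2}$. Then $\omega=\frac2\pi\arcsin\sqrt{R/(2u)}\ge c\sqrt{K/u}$, and so
\begin{equation}\label{eq:far}
|G_\alpha(u)-G_\beta(u)|\le24e^{-K\omega}\le24\exp\big(-c\sqrt{K^3/u}\,\big)\qquad(u>R/2).
\end{equation}

\emph{Step 3: integration.}
By \eqref{eq:integral}, $p_q(\alpha)=c_s\int_0^\infty u^{-q}H_\alpha(u)\,du$, where
\[
H_\alpha(u)=\sum_i\frac{\alpha_i(\alpha_iu)^m}{1+\alpha_iu}=(-1)^m\Big(G_\alpha(u)-\sum_{k=0}^{m-1}(-u)^kp_{k+1}(\alpha)\Big).
\]
We bound the difference of the integrals for $\alpha$ and $\beta$. Let $u_0=e^{-K/m}$.
\begin{itemize}
\item Since $0\le H_\alpha(u),H_\beta(u)\le u^m$, the range $u\le u_0$ contributes $O(u_0^{m-s})$.
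\item On $[u_0,\infty)$ the polynomial terms are integrable, because $k\le m-1<s$. By \eqref{eq:newton}, they contribute $O(e^{-K}u_0^{-s})=O(u_0^{m-s})$.
\item By \eqref{eq:near}, the term $G_\alpha-G_\beta$ on $[u_0,R/2]$ also contributes $O(e^{-K}u_0^{-s})$.
\item By \eqref{eq:far}, the same term on $[R/2,\infty)$ contributes at most
\[
C\int_0^\infty u^{-q}\exp\big(-c\sqrt{K^3/u}\,\big)\,du=O(K^{-3s}).
\]
\end{itemize}
Finally, $u_0^{m-s}=e^{-K(1-s/m)}=O(K^{-3s})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub-small}]
The claim is trivial if $K<20$, so let $K\ge20$. In a basis in which $\rho=\diag(\alpha)$, expand $\det(I+z\rho+zH)$ in principal minors $\det H_S$. This gives
\[
e_k(\rho+H)=\sum_{|S|\le k}e_{k-|S|}(\alpha_{S^c})\det H_S .
\]
Let $\psi_S$ be the normalized antisymmetric product of the basis vectors indexed by $S$. Then $\det H_S=\psi_S^\dagger H^{\otimes|S|}\psi_S$. So in Lemma \ref{lem:hoeffding} we have $B_j=\sum_{|S|=j}e_{k-j}(\alpha_{S^c})\psi_S\psi_S^\dagger$ for $j\le k$, and
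\[
\tr(\rho^{\otimes j}B_j^2)\le\frac{e_j(\alpha)}{((k-j)!)^2}\le\frac1{j!\,((k-j)!)^2},\qquad
\Var[\widehat e_k]\le\sum_{j=1}^k\frac{(e/t)^j}{((k-j)!)^2}.
\]
Since $R\sqrt{e/t}\le B$ and $b\ge n/(2t)$, every $k\le K$ satisfies
\[
R^k\sqrt{\Var[\bar e_k]}\le\sqrt{\frac{2t}n}\sum_{j=1}^kB^j\frac{R^{k-j}}{(k-j)!}\le\sqrt{\frac{2t}n}\,B^Ke^R .
\]
Now $B^K\le e^{\ell/20}$, $K\le\ell/20$, $t<\ell^2$, and $n=e^{\ell-1}$. Because $\ell\ge20K\ge400$,
\[
\E[W(\alpha)]\le\ell^2e^{-\ell/2+\ell/20+\ell/200}\le\tfrac13e^{-K}.
\]
By Markov's inequality, $W(\hat\alpha)\le W(\alpha)\le e^{-K}$ with probability at least $2/3$. On this event, Lemma \ref{lem:stable} applies to $\alpha$ and $\hat\alpha$.
\end{proof}

\subsection{Lower bound}\label{sec:small-lb}

\begin{theorem}\label{thm:lb-small}
If $\ell>\sqrt t$ and $d\ge Cn^{6q+4}$, then $\eps_q(n,t;d)=\Omega(n^{-1/2}+\min\{t,\kappa\}^{-3s})$.
\end{theorem}

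\begin{proof}
The term $n^{-1/2}$ is obtained as in Theorem \ref{thm:lb-large}. For the other term, we apply Lemma \ref{lem:master} with $M=K^3$.

If $t\le\kappa$, take $K=\lceil q+4\rceil+t$, so that $K\ge t$. If $\kappa<t$, take $K=\lceil q+4+12\kappa\rceil$. Then
\[
\zeta=\frac{4\sqrt t}K\le\frac{e\ln B}{3B}\le\min\Big\{\frac12,\frac1{\sqrt B}\Big\},\qquad\zeta^K\le B^{-6\kappa}=e^{-6\ell}.
\]
Since $B/\ln B\ge e$, we have $\kappa\ge\sqrt t\ge1$. So in both cases $M=O(\min\{t,\kappa\}^3)$, which is $O(n^3)$.
\end{proof}

\subsection{Consequences for the sample complexity}

Theorem \ref{thm:main} is now proved. It shows that error $\eps$ requires $n\ge c/\eps^2$ and $D(n,t)\ge c\Delta$, and that error $\eps$ is achievable once $n\ge C/\eps^2$ and $D(n,t)\ge C\Delta$.

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Take $t=\lceil At_*\rceil$ and $n=t+\lceil A/\eps^2\rceil$ for a large constant $A$. For small $\eps$, we have $2\ln(1/\eps)\le\ell\le\sqrt t$. Hence $D(n,t)\ge\sqrt A\,\Delta$, which gives the upper bounds.

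Conversely, \eqref{eq:D} implies $D(n,t)\le\sqrt t\,\ell^2+\ell^3$. If $n=\poly(1/\eps)$, then $\ell=O(\log(1/\eps))$, so $D(n,t)\ge c\Delta$ forces $t=\Omega(t_*)$. Since $n\ge t$ and $n\ge c/\eps^2$, the lower bound on the sample complexity follows as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:small}]
The last case follows from $D(n,t)\le t^3$. For the other two, extend $\kappa$ to all $\ell>0$ by $\kappa(\ell)=\ell/\ln(e\max\{1,\ell/\sqrt t\})$. Then
\[
D(n,t)=\min\{t^3,\ \kappa^2\max\{\kappa,\sqrt t\}\},
\]
which is nondecreasing in $t$. The constraint from $t^3$ is met when $t\ge C\Delta^{1/3}$.

The function $\kappa$ is increasing, and $\kappa(A\ell)\ge\kappa(\ell)A/(1+\ln A)$ for $A\ge1$. So changing the target value of $D$ by a constant factor changes the required $\ell$ by at most a constant factor. It remains to solve $\kappa^2\max\{\kappa,\sqrt t\}=\Delta$.

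If $t\ge\Delta^{2/3}$, the solution is $\ell=(\Delta^2/t)^{1/4}$. If $t\le\Delta^{2/3}$, it is $\kappa=\Delta^{1/3}$, that is, $\ell=\Theta(\Delta^{1/3}\ln(e\Delta^{2/3}/t))$. For $t\le t_*$, both values are $\Omega(\log(1/\eps))$. So the further requirements $n\ge t$ and $n\ge C/\eps^2$ affect only the constants.
\end{proof}

\section{The Case of \texorpdfstring{$0<q<1$}{0<q<1}: Computational Hardness}\label{sec:hard}

In this section $n$ denotes a number of qubits. An instance of $\QEA[\mathsf t,\mathsf g]$ \cite{LW25,CLW26} is a circuit on at least $2n$ qubits with $n$ designated outputs. Let $\rho$ be its output state on the all-zero input. One must decide whether
\[
\mathrm S^{\mathrm T}_q(\rho)\ge\mathsf t(n)+\mathsf g(n)\quad\text{(yes)}\qquad\text{or}\qquad
\mathrm S^{\mathrm T}_q(\rho)\le\mathsf t(n)-\mathsf g(n)\quad\text{(no)}.
\]
We use the Hadamard, phase, NOT, CNOT, and Toffoli gates. A real function of $n$ is efficiently computable if it can be evaluated to error $2^{-j}$ in time $\poly(n,j)$.

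\begin{theorem}\label{thm:pspace}
Let $q\in(0,1)$ be polynomial-time computable. There is a positive, efficiently computable threshold $\mathsf t(n)$ such that $\QEA[\mathsf t,\mathsf g]$ is $\PSPACE$-complete under polynomial-time many-one reductions, for every efficiently computable gap $\mathsf g$ with
\[
2^{-\poly(n)}\le\mathsf g(n)\le O\big(2^{(1-q)n/2}\big).
\]
\end{theorem}

We recall the form of Barrington's construction that we need.

\begin{lemma}[\cite{Bar89,CF91}]\label{lem:barrington}
For a closed prenex Boolean formula $\Phi$ with $k$ quantifiers, there is a word of $4^k$ letters from $\Sym_5$ whose product is a $5$-cycle if $\Phi$ is true, and the identity otherwise. Each letter can be computed in polynomial time from $\Phi$ and its position.
\end{lemma}

\begin{proof}
Replace each $\exists$ by $\neg\forall\neg$. For every $5$-cycle $\sigma$, we define a word $w(\Phi,\sigma)$ whose product is $\sigma$ if $\Phi$ is true, and the identity otherwise.

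A closed quantifier-free formula is evaluated and gives a single letter. For $\neg\Psi$, take $w(\Psi,\sigma^{-1})$ and multiply its last letter by $\sigma$. For $\forall x\,\Psi(x)$, write $\sigma=\sigma_0\sigma_1\sigma_0^{-1}\sigma_1^{-1}$ with $5$-cycles $\sigma_0,\sigma_1$, which is possible by \cite{Bar89}. Then concatenate
\[
w(\Psi(0),\sigma_0)\;w(\Psi(1),\sigma_1)\;w(\Psi(0),\sigma_0^{-1})\;w(\Psi(1),\sigma_1^{-1}).
\]
To compute one letter, follow the base-$4$ digits of its position through this recursion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pspace}]
\emph{Hardness.}
Let $\Phi$ be a closed prenex formula with $k$ quantifiers. Adding dummy quantifiers, we may assume that $k$ exceeds any given constant. Let $P=4^k$, and let $\pi_0,\dots,\pi_{P-1}$ be the letters from Lemma \ref{lem:barrington}, in the order in which they act. Extend them to permutations of eight points by fixing three points. Define a permutation matrix on $2k+3$ qubits by
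\[
U|j,x\rangle=|j+1\bmod P,\ \pi_j(x)\rangle .
\]
This permutation and its inverse are computable in polynomial time. So controlled-$U$ has an exact reversible circuit of polynomial size, with clean ancillas. If $\Phi$ is false, $U$ has eight cycles of length $P$. If $\Phi$ is true, it has three cycles of length $P$ and one of length $5P$.

Prepare the maximally mixed state from halves of EPR pairs, and run the Hadamard test for $U$ on it. Dephase the control qubit by copying it to a discarded qubit. The resulting state on $2k+4$ qubits is
\[
\rho_0=\frac1{32P}\Big((I+U)(I+U)^\dagger\oplus(I-U)(I-U)^\dagger\Big).
\]
Its eigenvalues are $(1\pm\cos\theta)/(16P)$, where $e^{\mathrm i\theta}$ runs over the eigenvalues of $U$. All cycle lengths are even, so $U$ and $-U$ have the same spectrum. Thus
\[
\tr(\rho_0^q)=2(16P)^{-q}\sum_\theta(1-\cos\theta)^q .
\]

Let $a_j$ now denote the coefficients in Fact \ref{fact:cos} for $\beta=q$. The eigenvalues of a cycle of length $Q$ are the $Q$-th roots of unity. Such a cycle therefore contributes
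\[
Q\Big(a_0+\sum_{j\ge1}a_{jQ}\Big)=Qa_0-(b+o(1))Q^{-2q}\qquad(Q\to\infty)
\]
to the last sum, where $b>0$ depends only on $q$. Hence
\[
\tr(\rho_0^q)=2(16P)^{-q}\big(8Pa_0-(b_\Phi+o(1))P^{-2q}\big),\qquad
b_\Phi=\begin{cases}(3+5^{-2q})b,&\Phi\text{ true},\\ 8b,&\Phi\text{ false}.\end{cases}
\]
Fix a rational number $b_*\in(5b,7b)$, and let $\Theta_k=2(16P)^{-q}(8Pa_0-b_*P^{-2q})$. For large $k$, the difference $\tr(\rho_0^q)-\Theta_k$ is at least $c2^{-6qk}$ if $\Phi$ is true, and at most $-c2^{-6qk}$ if $\Phi$ is false.

The reduction outputs a circuit for $\rho=\rho_0\otimes(I/2)^{\otimes hk}$, where $h$ is a large integer constant. This state has $n=(h+2)k+4$ qubits, and $\tr(\rho^q)=2^{(1-q)hk}\tr(\rho_0^q)$. For large $n$ of this form, set
\[
\mathsf t(n)=\frac{2^{(1-q)hk}\Theta_k-1}{1-q},
\]
and set $\mathsf t(n)=1$ for all other $n$. This function is positive. It is efficiently computable, because $a_0$ is given by values of the Gamma function at fixed polynomial-time computable points.

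The entropy $\mathrm S^{\mathrm T}_q(\rho)$ lies on the correct side of $\mathsf t(n)$, at distance at least $c2^{((1-q)h-6q)k}$. Choose $h$ so that $(1-q)h-6q>(1-q)(h+2)/2$. Then this distance exceeds $\mathsf g(n)$ for all large $k$.

\emph{Containment.}
It suffices to compute $\tr(\rho^q)$ in polynomial space to any prescribed error $2^{-\poly(n)}$. The derivative of $x^q$ with respect to the exponent is bounded near $q$, uniformly in $x\in[0,1]$. So we may replace $q$ by a rational number with polynomially many bits.

The series $x^q=\sum_{j\ge0}\binom qj(x-1)^j$ has coefficients of size $O(j^{-q-1})$. Truncating it at $J$ changes the trace by $O(2^nJ^{-q})$, so some $J=2^{\poly(n)}$ suffices.

Each entry of $\rho$ is a Gaussian integer divided by a power of two, and can be computed in polynomial space by summing over computation paths. The number $\sum_{j\le J}\binom qj\tr((\rho-I)^j)$ is obtained from these entries by iterated sums and products of integers and matrices of exponential size. These operations have uniform circuits whose depth is polylogarithmic in the size of their input \cite{BCP83}. They can therefore be carried out in polynomial space \cite{Bor77}.
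\end{proof}

\end{document}
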